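# Tight Time Bounds for Approximating Minimum Set Cover under SETH and ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to approximate Set-Cover as a function of the number $m$ of sets, up to factors polynomial in $m$ and the number $n$ of elements. For a constant $\alpha\ge1$, trying random subfamilies achieves ratio $\alpha$ in time $\beta(\alpha)^m$, where $\beta(\alpha)=1+(\alpha-1)^{\alpha-1}/\alpha^\alpha$. We prove that under the Strong Exponential Time Hypothesis this base is optimal for every constant $\alpha$. For example, the optimal base for ratio 2 is exactly $5/4$. This was previously known for $\alpha=1$, and otherwise only in an oracle model. Under the Exponential Time Hypothesis we also show that, for fixed $\varepsilon>0$, the optimal time is $2^{\Theta(m/\alpha)}$ throughout the range $1\le\alpha\le m^{1/2-\varepsilon}$. Neither result assumes a gap hypothesis. The hard instances have subexponentially many elements and unbounded frequency.

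## 1 Introduction

An instance of Set-Cover consists of $n$ elements and $m$ sets of elements. We write OPT for the least number of these sets that cover all elements. All instances in this paper are unweighted.

Saket and Sviridenko [25] studied the problem in terms of the largest set size $\Delta$ and the largest number $k$ of sets containing one element, called the frequency. They showed that the classical ratios $k$ and $\ln\Delta+1$ can both be beaten where the two meet. We consider a third parameter, the number of sets.

In terms of $m$, the basic algorithm is brute force. Ratio $\alpha$ is achievable in time $2^{O(m/\alpha)}\mathrm{poly}(n,m)$ [9]. For constant $\alpha$, Esmer, Kulik, Marx, Neuen and Sharma [11] give the sharper bound $\beta(\alpha)^m\mathrm{poly}(n,m)$, where
$$\beta(\alpha)=1+\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha},\qquad \beta(1)=2,\quad \beta(2)=\frac54,\quad \beta(3)=\frac{31}{27}.$$
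In polynomial time brute force gives ratio $O(m/\log n)$. This meets the greedy ratio at $\log n\approx\sqrt m$, and yields the known $O(\sqrt m)$ approximation [24].

These searches only ask whether a given subfamily is a cover. They use neither linear programming nor any other structure of the instance, so one might expect to improve on them.

**Our Results.** We show that they are optimal under standard hypotheses [19, 20]. The Strong Exponential Time Hypothesis (SETH) says that for every $\eta>0$ there is a $w$ such that $w$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\eta)N})$. The Exponential Time Hypothesis (ETH) is equivalent to the statement that, for some $\eta>0$, 3-SAT with $N$ clauses cannot be solved in time $O(2^{\eta N})$. Our reductions are deterministic, so the randomized hypotheses exclude randomized algorithms as well.

**Constant Ratios.** Logarithms are binary, and $H$ is the binary entropy function. For $0<\kappa\le\rho<1$ let
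$$I(\kappa,\rho)=H(\kappa)-\rho H(\kappa/\rho)=\int_0^\kappa\log\frac{1-t}{\rho-t}\,dt. \tag{1}$$

**Theorem 1.** *Assume SETH, and let $\eta>0$.*

*(a) For constants $0<\kappa\le\rho<1$, no algorithm distinguishes $\mathrm{OPT}\le\kappa m$ from $\mathrm{OPT}>\rho m$ in time $2^{(I(\kappa,\rho)-\eta)m}\mathrm{poly}(n,m)$.*

*(b) For constant $\alpha\ge1$, no algorithm approximates Set-Cover within $\alpha$ in time $(\beta(\alpha)-\eta)^m\mathrm{poly}(n,m)$.*

Both bounds are matched by the algorithms in Section 2. The proof is in Section 3.

The case $\alpha=1$ is due to Cygan et al. [8]. For general $\alpha$, the base $\beta(\alpha)$ was known to be optimal when the feasible solutions are hidden behind a membership oracle [11]. For explicit instances, Karthik and Minzer [22] exclude every constant ratio in time $2^{m/\mathrm{polylog}\,m}$ under ETH, with constant frequency. The usual route to a bound of $2^{\Omega(m)}$ assumes Gap-ETH [10], and it does not identify the base. A separate line of work treats instances whose optimum is a fixed parameter [21, 15, 23]. In Theorem 1 the optimum is linear in $m$.

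**Growing Ratios.** For larger ratios we determine the exponent up to a constant factor.

**Theorem 2.** *Assume ETH. For every $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ such that the following holds. Let $\alpha(m)\ge1$ be a non-decreasing, polynomial time computable integer function with $\alpha(m)\le m^{1/2-\varepsilon}$ for large $m$. Then no algorithm approximates Set-Cover within $\alpha(m)$ in time $2^{c_\varepsilon m/\alpha(m)}\mathrm{poly}(n,m)$.*

The proof is in Section 4. The exponent $1/2$ cannot be increased, because ratio $O(\sqrt m)$ is achievable in polynomial time. For polynomial time, Nelson [24] showed hardness $2^{\log^{1-o(1)}m}$, and Bonnet, Lampis and Paschos [6] showed hardness $m^c$ for an unspecified $c>0$. Figure 1 lists the assumptions.

| Ratio $\alpha$ | Excluded time | Assumption | Reference |
|---|---|---|---|
| $1$ | $(2-\eta)^m$ | SETH | [8] |
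| any constant | $(\beta(\alpha)-\eta)^m$ | oracle model | [11] |
| any constant | $2^{m/\mathrm{polylog}\,m}$ | ETH | [22] |
| any constant | $(\beta(\alpha)-\eta)^m$ | SETH | Theorem 1 |
| $2^{\log^{1-o(1)}m}$ | polynomial | SAT not in slightly subexponential time | [24] |
| $m^c$ | polynomial | ETH and the Projection Games Conjecture | [6] |
| up to $m^{1/2-\varepsilon}$ | $2^{c_\varepsilon m/\alpha}$ | ETH | Theorem 2 |

**Fig. 1.** Lower bounds for Set-Cover in terms of the number of sets.

**Techniques.** As in the reductions of Holmerin [18] and of Saket and Sviridenko [25], the elements express all consequences of a collection of local tests. To obtain an exact exponent, the reduction must store nearly $I(\kappa,\rho)$ bits of a satisfying assignment per set.

We cut the assignment into blocks and encode each block by a small family of sets, so that a small cover contains the encodings of only a few values. Umans [26] used dispersers for a similar purpose. If each block had its own supply of sets, a cover could spend its whole budget on a constant fraction of the blocks, and a constant factor in the exponent would be lost.

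We therefore let the blocks share sets, as in a Bloom filter [5], and arrange the sharing by a sampler, in the spirit of [2]. Almost every block then sees the cover at no more than about its average density. The sharing itself loses rate. We recover this loss by testing that the encodings overlap in the typical way, and by decoding the blocks in phases, as in superposition coding [7].

The result is a short list for most blocks. It remains to check satisfiability from such lists while losing almost no rate.

## 2 Approximation Algorithms

We recall the upper bounds from [9, 11]. For an integer $\alpha$, merge the sets into $\lceil m/\alpha\rceil$ groups of at most $\alpha$ sets, and find the fewest groups that cover all elements. This gives ratio $\alpha$ in time $2^{\lceil m/\alpha\rceil}\mathrm{poly}(n,m)$, which matches Theorem 2.

A random subfamily of $s$ sets contains a fixed cover of size $\tau$ with probability $\binom s\tau/\binom m\tau$. For $\tau=\lfloor\kappa m\rfloor$ and $s=\lfloor\rho m\rfloor$ this is $2^{-I(\kappa,\rho)m}$ up to polynomial factors. Repeated sampling therefore matches Theorem 1(a).

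Taking $s=\min\{m,\lfloor\alpha\tau\rfloor\}$ for each $\tau$ gives ratio $\alpha$. Let $z=2^{-\alpha H(1/\alpha)}=\beta(\alpha)-1$. Then
$$I(\kappa,\alpha\kappa)=H(\kappa)+\kappa\log z\le\log(1+z), \tag{2}$$
so the time is $\beta(\alpha)^m\mathrm{poly}(n,m)$. A deterministic version appears in [11].

Equality holds in (2) at $\kappa=z/(1+z)$. For this value $\alpha\kappa<1$, since $z\le1/\alpha$. Hence part (b) of Theorem 1 follows from part (a).

## 3 Hardness for Constant Ratios

Section 3.1 states a result on constraint satisfaction with lists. Section 3.2 derives Theorem 1(a) from it, and Section 3.3 proves it. We begin with two tools that are also used in Section 4.

**Lemma 1.** *Let $M,X$ be finite sets and $\gamma\ge1$ an integer. Let $\mathcal A$ be a nonempty family of subsets of $M\times X$, each of size at most $2^{-\gamma}|X|$. In time $\mathrm{poly}(|M|,|X|,|\mathcal A|,\gamma)$ one can find a map $E:M\to X$ whose graph meets each member of $\mathcal A$ in at most $(2+\log|\mathcal A|)/\gamma$ pairs.*

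*Proof.* Choose $E$ uniformly at random. Fix $A\in\mathcal A$, let $N_A$ be the size of its intersection with the graph, and let $p_i=\Pr[(i,E(i))\in A]$. Since $\sum_ip_i\le2^{-\gamma}$, we have $\mathbb E[2^{\gamma N_A}]\le\prod_i(1+2^\gamma p_i)\le e<4$. The method of conditional expectations finds $E$ with $\sum_A2^{\gamma N_A}\le4|\mathcal A|$. ∎

The second tool is the construction of [18, 25] in abstract form. Suppose we are given a set $V$ of *points* and a collection of *windows*. Each window $A$ has a region $U_A\subseteq V$ and a family of subsets of $U_A$, called its *footprints*.

The associated Set-Cover instance has an element $(A,Z)$ for every window $A$ and every $Z\subseteq U_A$ that meets all footprints of $A$. It has one set for each point $v$, consisting of the elements $(A,Z)$ with $v\in Z$.

**Lemma 2.** *A set $S\subseteq V$ is a cover if and only if it contains a footprint of every window.*

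*Proof.* If $S$ contains a footprint of $A$, it meets $Z$ for every element $(A,Z)$. Otherwise $(A,U_A\setminus S)$ is an element, and it is uncovered. ∎

If some window has no footprint, there is no cover and we set $\mathrm{OPT}=\infty$. Such instances can be recognized immediately.

### 3.1 Constraint Satisfaction with Lists

**Definition 1.** An *$(L,\delta)$-list system* on positions $[P]$ with alphabet $\Sigma$ gives each position a subset of $\Sigma$, called its list. At most $\delta P$ positions are *erased* and have list $\Sigma$. All other lists have size at most $L$. A partial assignment $f:T\to\Sigma$, where $T\subseteq[P]$, *fits* the system if each value $f(x)$ lies in the list of $x$.

Soundness against lists also appears in the work of Barto and Kozik [3]. We need a version with rate close to one that tolerates erasures. As in [1, 21], the reduction will enumerate short advice strings.

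**Theorem 3.** *For every $\varepsilon\in(0,1/10)$ there is $\delta>0$ with the following property. Fix integers $w,L$, a constant $\zeta>0$, and a sufficiently large power of four $P$. Let $\varphi$ be a $w$-CNF formula on $N$ variables, with $N$ sufficiently large.*

*Then there is an alphabet $\Sigma=\{0,1\}^B$ with $N\le PB\le(1+2\varepsilon)N$. For each advice string of $\lfloor3\varepsilon N\rfloor$ bits there is a class of partial assignments from $[P]$ to $\Sigma$, called admissible, which is closed under restriction and recognizable in time $2^{\zeta N}$. These classes satisfy the following.*

*YES CASE: If $\varphi$ is satisfiable, then for some advice there is an admissible assignment on all of $[P]$.*

*NO CASE: If $\varphi$ is unsatisfiable, then for every advice and every $(L,\delta)$-list system there is a set $T$ of at most $\zeta P$ positions on which no admissible assignment fits.*

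It is important that $\delta$ does not depend on $L$.

### 3.2 Reduction to Set-Cover

We use the following standard sampler.

**Lemma 3.** *For all $\xi,\delta_0\in(0,1)$ there is an integer $D$ such that the following holds for every $\Lambda\ge D$ and every multiple $\nu$ of $D$. There are $\Lambda$ partitions of $[\nu]$ into parts of size $D$ such that, for every $\sigma:[\nu]\to[0,1]$, at most a $\delta_0$ fraction of all the parts have $\sigma$-average greater than $\mathbb E\sigma+\xi$.*

*Proof.* Take independent random partitions with labelled parts. By rounding $\sigma$ down to multiples of $\xi/2$, it suffices to treat $(2/\xi+1)^\nu$ functions, with excess $\xi/2$.

Fix one such function and a collection of at least a $\delta_0$ fraction of the part labels. These parts contain at least $\delta_0\Lambda\nu$ samples, drawn without replacement within each partition. Hoeffding's bound on the moment generating function applies to such sampling [17]. So their average exceeds the mean by $\xi/2$ with probability at most $\exp(-\xi^2\delta_0\Lambda\nu/2)$.

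There are at most $(4/\xi+2)^{\Lambda\nu/D}$ choices of function and collection. The union bound is below one for large $D$. ∎

**Parameters.** Fix $\kappa,\rho,w$ and a small $\varepsilon>0$. Write $I=I(\kappa,\rho)$, and take $\delta$ from Theorem 3. By (1) we can choose $\kappa'\in(0,\kappa)$, a number $\rho'=\rho+2\xi<1$ with $\xi>0$, and an integer $g$, such that
$$\sum_{i=0}^{g-1}(a_i-a_{i+1})\log\frac{a_i}{a_i-1+\rho'}\ge(1-\varepsilon)I,\qquad\text{where } a_i=(1-\kappa')^{i/g}. \tag{3}$$
Indeed, the left side is a Riemann sum for $I(\kappa',\rho')$.

For $0\le i<g$ let $r_i=a_i\log\frac{a_i}{a_i-1+\rho'}>0$, and let $\mu=\max r_i/\min r_i$. Choose $\delta_0>0$ with
$$g\delta_0\ln\frac1{1-\kappa'}\le\xi,\qquad 4\mu g\delta_0\le\delta. \tag{4}$$
Take $D$ from Lemma 3 and let $\Lambda=gD$. Define $\theta$ by $(1-\theta)^\Lambda=1-\kappa'$. Then $a_i=(1-\theta)^{iD}$ and $\theta\Lambda\le\ln\frac1{1-\kappa'}$. Let
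$$R_i=D\theta r_i,\qquad \omega=\varepsilon\min_iR_i,\qquad \ell_i=\lfloor(1-\varepsilon)R_i/\omega\rfloor\ge(1-2\varepsilon)R_i/\omega.$$
Bernoulli's inequality gives $D\theta a_i\ge a_i-a_{i+1}$. So (3) implies $\sum_iR_i\ge(1-\varepsilon)I$.

Put
$$L_0=\lceil5D/\omega\rceil,\qquad K=(2D\Lambda)^g,\qquad L=L_0^K.$$
Apply Theorem 3 with this $L$, a sufficiently small $\zeta$, and a sufficiently large $P$. All these quantities are constants, and $o(1)$ refers to $N\to\infty$.

**Points and blocks.** Let $\nu$ be the least multiple of $D$ with $\nu\sum_i\ell_i\ge P$. For large $P$ we have $\nu\sum_i\ell_i\le(1+\varepsilon)P$. Let $b$ be the least prime with $b\ge B/\omega$, so that $b=(1+o(1))B/\omega$.

The point set is $V=[\nu]\times\mathbb F_b$, and we call the members of $[\nu]$ *cells*. The number of sets is
$$m=\nu b\le\frac{(1+\varepsilon+o(1))PB}{(1-2\varepsilon)(1-\varepsilon)I}\le(1+O(\varepsilon))\frac NI. \tag{5}$$

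Take the $\Lambda$ partitions from Lemma 3. We call them *layers* and their parts *blocks*. Group the layers into *phases* $0,\dots,g-1$, with $D$ layers in each phase. Each phase then has $\nu$ blocks.

A block of phase $i$ has $\ell_i$ slots. Place the positions $[P]$ in distinct slots, and fix the value of every unused slot to zero. An assignment to the positions thus gives each block of phase $i$ a value in $\Sigma^{\ell_i}$.

**Encoding a block.** Let $u=\lfloor\theta b\rfloor$, and let $X$ be the set of $D$-tuples of $u$-subsets of $\mathbb F_b$. Put $v_i=\theta a_ib-2b^{2/3}$. Given sets $W_c\subseteq S_c\subseteq\mathbb F_b$ for $c\in[D]$, define the *target*
$$\mathcal Y=\{(Y_c)\in X:\ Y_c\subseteq S_c\text{ and }|Y_c\setminus W_c|\ge v_i\text{ for all }c\}. \tag{6}$$
Call it *sparse* if $|\mathcal Y|\le2^{-(1-\varepsilon/2)R_ib}|X|$.

There are at most $4^{Db}$ targets, and $|\Sigma^{\ell_i}|\le2^{(1-\varepsilon)R_ib}$. Apply Lemma 1 to the sets $\Sigma^{\ell_i}\times\mathcal Y$ with $\mathcal Y$ sparse, taking $\gamma=\lfloor\varepsilon R_ib/2\rfloor$. We obtain a map $E_i:\Sigma^{\ell_i}\to X$ that sends at most $L_0$ values into any sparse target.

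We build one instance for each advice string and each choice of affine permutations $\pi_1,\dots,\pi_\Lambda$ of $\mathbb F_b$. Consider a block in layer $j$ and phase $i$ whose value has encoding $(Y_1,\dots,Y_D)$ under $E_i$. The block places the *piece* $\pi_j(Y_c)$ in its $c$-th cell.

Every cell receives one piece from each layer. A cell is *typical* if, for every $J\subseteq[\Lambda]$, the number $N_J$ of its points that lie in no piece from a layer in $J$ satisfies
$$\bigl|N_J-(1-\theta)^{|J|}b\bigr|\le b^{2/3}. \tag{7}$$

**Ground set.** A window is a set $A$ of at most $K\zeta P$ cells, and its region is $A\times\mathbb F_b$. A *local solution* on $A$ is an admissible assignment to the positions in the blocks meeting $A$, under which every cell of $A$ is typical. Its footprint is the union of all pieces in the cells of $A$. The Set-Cover instance is the one in Lemma 2.

A region has $O(\zeta N)$ points, and a local solution has $O(\zeta N)$ bits, with constants independent of $\zeta$ and $P$. The maps $E_i$ are found in time $2^{O(N/P)}$, and there are constantly many windows. So for small $\zeta$ and large $P$, each instance has at most $2^{\varepsilon N}$ elements and is built in time $2^{\varepsilon N}$. There are at most $2^{3\varepsilon N}b^{2\Lambda}$ instances.

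**YES Case.** Fix advice that has an admissible assignment on all of $[P]$. Choose the permutations $\pi_j$ independently and uniformly.

For each cell and each $J$, we have $\mathbb EN_J=(1-u/b)^{|J|}b=(1-\theta)^{|J|}b+O(1)$. The inverse of $\pi_j$ sends two distinct points to a uniform pair of distinct points. Hence the indicators counted by $N_J$ have nonpositive covariances, and $\mathrm{Var}\,N_J\le b$. By Chebyshev's inequality, (7) fails with probability $O(b^{-1/3})$.

There are constantly many conditions (7), so some choice of permutations makes every cell typical. The union of all pieces then contains a footprint of every window. It is a cover of size $(\kappa'+o(1))m\le\kappa m$.

**NO Case.** Suppose that $\varphi$ is unsatisfiable and that one of the instances has a cover $S$ with $|S|\le\rho m$. Let $S_c$ be its part in cell $c$. Lemma 2 for the window $\{c\}$ gives $|S_c|\ge\kappa'b-b^{2/3}$.

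We classify the blocks as good or bad, one phase at a time. In phase $i$, let $j_c\le iD$ be the number of good blocks of earlier phases that contain $c$, and put
$$\sigma_i(c)=\frac{|S_c|}b-1+(1-\theta)^{j_c}.$$
This lies in $[0,1]$ for large $b$, because $(1-\theta)^{j_c}\ge a_{g-1}>1-\kappa'$. A block of phase $i$ is *good* if its $\sigma_i$-average is at most $\mathbb E\sigma_i+\xi$. By Lemma 3, at most a $g\delta_0$ fraction of all blocks are bad.

The average of $iD-j_c$ over the cells is therefore at most $\Lambda g\delta_0$. Also $(1-\theta)^{j_c}\le a_i+\theta(iD-j_c)$. By (4),
$$\mathbb E\sigma_i\le\rho-1+a_i+\theta\Lambda g\delta_0\le\rho-1+a_i+\xi.$$
Thus every good block $p$ of phase $i$ satisfies
$$\frac1D\sum_{c\in p}\sigma_i(c)\le a_i-1+\rho'. \tag{8}$$

**Lemma 4.** *Every good block $p$ has a set $A(p)$ of at most $K$ cells, containing the cells of $p$, and a list of at most $L$ values, with the following property. If a local solution on a window $A\supseteq A(p)$ has its footprint in $S$, then it gives $p$ a value from the list.*

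*Proof.* We use induction on the phase $i$, with $K_i=(2D\Lambda)^{i+1}$ and $L_0^{K_i}$ in place of $K$ and $L$. The *predecessors* of $p$ are the good blocks of earlier phases that share a cell with $p$. There are at most $D\Lambda$ of them, and none if $i=0$. Let $A(p)$ consist of the cells of $p$ and the sets $A(p')$ of its predecessors. Then $|A(p)|\le K_i$.

Consider a local solution as in the statement. For each cell $c\in p$, let $Y_c$ be the piece of $p$, and let $W_c$ be the union of the pieces of the $j_c$ predecessors containing $c$. Both are subsets of $S_c$. From (7) we get
$$b-|W_c|\ge a_ib-b^{2/3},\qquad |S_c\setminus W_c|\le\sigma_i(c)b+b^{2/3},\qquad |Y_c\setminus W_c|\ge v_i.$$
The last inequality compares (7) with and without the layer of $p$. So $(Y_c)$ lies in the target (6) defined by these sets $W_c$ and $S_c$.

This target is sparse. Take a uniform $u$-subset $Y$ and condition on $|Y\setminus W_c|=v\ge v_i$. Then $Y\setminus W_c$ is a uniform $v$-subset of the complement of $W_c$. It lies in $S_c$ with probability at most $(|S_c\setminus W_c|/(b-|W_c|))^{v_i}$. By the AM–GM inequality and (8), the density of the target is at most
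$$\prod_{c\in p}\left(\frac{\sigma_i(c)+b^{-1/3}}{a_i-b^{-1/3}}\right)^{v_i}\le\left(\frac{a_i-1+\rho'}{a_i}+o(1)\right)^{Dv_i}=2^{-(1-o(1))R_ib}.$$

Undoing the permutation of the layer of $p$ gives another sparse target. Hence at most $L_0$ values of $p$ are possible once the values of its predecessors are fixed. By induction, the total number of possible values is at most $L_0^{1+D\Lambda K_{i-1}}\le L_0^{K_i}$. ∎

Project the list of each good block to its positions, and erase the positions in bad blocks. There are at most $2P$ slots, and $\max\ell_i\le2\mu\min\ell_i$. So at most $4\mu g\delta_0P\le\delta P$ positions are erased. We have an $(L,\delta)$-list system, and Theorem 3 gives a set $T$.

Form a set $A$ of cells as follows. For each position of $T$ in a good block $p$, include $A(p)$. For each position of $T$ in a bad block, include one cell of that block. Then $|A|\le K\zeta P$, so $A$ is a window.

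By Lemma 2, $S$ contains the footprint of a local solution on $A$. The restriction of this solution to $T$ is admissible, and it fits by Lemma 4. This contradicts the choice of $T$. Hence every instance has $\mathrm{OPT}>\rho m$.

**Proof of Theorem 1(a).** Suppose an algorithm distinguishes the two cases in time $2^{(I-\eta)m}(nm)^d$. We may assume $\eta<I$ and $d\ge1$. Run it on all the instances. By (5), this decides $\varphi$ in time
$$2^{(1-\eta/I+O(d\varepsilon))N}\,\mathrm{poly}(N).$$
Choose $\varepsilon$ so that the $O(d\varepsilon)$ term is at most $\eta/(2I)$. This choice does not depend on $w$, so SETH fails. ∎

### 3.3 Proof of Theorem 3

We use the lifted Reed–Solomon codes of Guo, Kopparty and Sudan [14], and include the short proof.

**Lemma 5.** [14] *For every $\varepsilon>0$ there is $\delta_1>0$ such that the following holds for every large power of two $q$. There is a linear space of functions $\mathbb F_q^2\to\mathbb F_q$, of dimension at least $(1-\varepsilon)q^2$, whose restrictions to every affine line have degree less than $(1-\delta_1)q$.*

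*Proof.* Choose $t\ge1$ with $(15/16)^t\le\varepsilon$, and put $\delta_1=4^{-t}$. Divide the top $2t$ bit positions of the integers below $q$ into $t$ adjacent pairs. Keep the monomial $x^ay^{a'}$, where $a,a'<q$, if $a$ and $a'$ are both zero on some pair of bits $(j,j-1)$. At least $(1-\varepsilon)q^2$ monomials are kept, and they are linearly independent as functions.

By Lucas' theorem, the restriction of such a monomial to a line has only exponents $e+e'$, where the binary digits of $e$ and $e'$ are dominated by those of $a$ and $a'$. Each such exponent has residue at most $2^j-2$ modulo $2^{j+1}$. If it is at least $q$, we reduce it by $q-1$, which raises the residue by one. So every reduced exponent has bit $j$ equal to zero, and is at most $q-1-2^j<(1-\delta_1)q$. ∎

Set
$$\delta=\varepsilon\delta_1/32,\qquad L'=\lceil3(L+2)/\varepsilon\rceil,\qquad s=\lceil4L'/\delta_1\rceil.$$
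Let $r$ be a power of two that is large in terms of $s$, $L$ and $\zeta$. Let $P=q^2$ be sufficiently large in terms of all these constants and $w$.

**The code.** Identify $[P]$ with $\mathbb F_q^2$. Fix an information set of the code in Lemma 5, that is, a set of positions whose values can be chosen freely and determine the codeword. Let $B$ be the least multiple of $\log q$ for which these positions can hold $N$ bits, at $B$ bits each. Then $N\le PB\le(1+2\varepsilon)N$.

View $\Sigma$ as $\mathbb F_q^{B/\log q}$ and apply the code in each coordinate. Assign the variables of $\varphi$ to distinct bits in the information set.

**The hash functions.** A *box* in $\Sigma^t$ is a product of $t$ sets, of which at most $\varepsilon t/4$ equal $\Sigma$ and the others have size at most $L$. For large $B$, a box has at most $2^{\varepsilon tB/3}$ members, and there are at most $2^{(L+1)tB}$ boxes.

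Apply Lemma 1 with $M=\Sigma^t$, $X=\{0,1\}^{\lfloor\varepsilon tB\rfloor}$ and $\gamma=\lfloor\varepsilon tB/2\rfloor$, to all products of a box with a single member of $X$. In time $2^{O(LtB)}$ we obtain a function $h_t$ such that at most $L'$ words of any box share a hash value.

Arrange the positions arbitrarily in a matrix with $P/r$ rows and $r$ columns. The advice specifies a value of $h_r$ for each row and a value of $h_{P/r}$ for each column. This takes at most $2\varepsilon PB\le\lfloor3\varepsilon N\rfloor$ bits.

**Admissibility.** An assignment on $T$ is admissible if

1. it is the restriction of a codeword;
2. each row and column contained in $T$ has the advised hash value; and
3. it satisfies each clause whose variables all lie in positions of $T$.

These conditions are preserved under restriction. They can be checked in time $2^{\zeta N}$, including the construction of the hash functions, since $r$ and $P/r$ are large. In the YES case, encode a satisfying assignment and take its hash values as advice.

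**The NO case.** Fix the advice and a list system. Call a row or column *good* if at most an $\varepsilon/4$ fraction of its positions are erased. At most a $4\delta/\varepsilon=\delta_1/8$ fraction of the rows are bad, and likewise for the columns. A good row or column has at most $L'$ *candidates*, meaning words that fit and have the advised hash value.

Choose $s$ good columns independently and uniformly, and let $T_0$ be their union. A position in a good row and a good column is *determined* if any two candidates for its row that agree on $T_0$ also agree at that position.

Fix a good row, and reveal random good columns one at a time. They induce increasingly fine partitions of the row's candidates. A strict refinement occurs fewer than $L'$ times. By exchangeability, the probability of a strict refinement does not increase from one step to the next. At step $s+1$ it is therefore at most $L'/s\le\delta_1/4$. Counting also the bad rows and columns, we can fix $T_0$ so that at most $\delta_1P/2$ positions are not determined.

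Let $x$ be any position. One of the $q+1$ affine lines through $x$ has at most $\delta_1q/2$ other positions that are not determined. It therefore has at least $(1-\delta_1)q$ determined positions. Let $T_x$ consist of $x$ and the rows containing these determined positions. Then $|T_x|\le qr+1$.

Consider two fitting admissible assignments on $T_0\cup T_x$ that agree on $T_0$. They agree at the determined positions of the line. By condition 1 and Lemma 5, they agree at $x$.

There are at most $(L')^s$ fitting admissible assignments $z$ on $T_0$. For each one, let $f_z(x)$ be the value at $x$ of any fitting admissible extension of $z$ to $T_0\cup T_x$. If there is no such extension, let $f_z(x)=0$. By the previous paragraph $f_z$ is well defined.

The function $f_z$ gives a truth assignment, which violates some clause of $\varphi$. Choose one such clause for each $z$. Let $T$ be the union of $T_0$ and the sets $T_x$, over all positions $x$ that hold a variable of a chosen clause. Then
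$$|T|\le sP/r+(L')^sw(qr+1)\le\zeta P.$$

A fitting admissible assignment on $T$ would restrict to some $z$ on $T_0$. It would then agree with $f_z$ on the clause chosen for $z$, contrary to condition 3. ∎

## 4 Hardness for Growing Ratios

The proof of Theorem 3 refutes each assignment $f_z$ separately. This is too expensive when the lists have polynomial size. We now refute all of them together, at the cost of a constant factor in the rate. Notation in this section is independent of Sections 3.2 and 3.3.

### 4.1 Constraint Satisfaction with Large Lists

Fix an integer $c\ge3$. Let $\varphi$ be a 3-CNF formula with $N$ clauses, where $N$ is large. Let $\ell$ be the least multiple of 3 with $\ell^c\ge3N$. Implied constants may depend on $c$, but the exponent in $\ell^{O(1)}$ is always absolute.

**Theorem 4.** *In time $2^{O(\ell^2)}$ one can construct a polynomial time test of admissibility for partial assignments from $[P]$ to $\{0,1\}^B$, where $P=O(\ell^{c-1})$ and $B=O(\ell)$, with the following properties.*

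*YES CASE: If $\varphi$ is satisfiable, some assignment on all of $[P]$ is admissible, and so are its restrictions.*

*NO CASE: If $\varphi$ is unsatisfiable, then for every $(N^2,\ell^{-3})$-list system there is a set of at most $\ell^3$ positions on which no admissible assignment fits.*

The proof is in Section 4.3.

### 4.2 Reduction to Set-Cover

Let $\alpha\le N^{1-\varepsilon}$ be a positive integer, and let $c$ be large in terms of $\varepsilon$. Put $b=4\alpha(B+1)$ and $V=[P]\times[b]$. Then $|V|\le C\alpha N$ for a constant $C=C(\varepsilon)$.

Take a $d$-regular multigraph on $[P]$, with $d=\ell^{O(1)}$, whose nontrivial normalized eigenvalues have absolute value at most $\ell^{-2}$. A power of an explicit constant degree expander will do. For $p\in[P]$ define $\iota_p:[d]\times[b]\to V$ by $\iota_p(j,y)=(p_j,y)$, where $p_j$ is the $j$-th neighbour of $p$.

Apply Lemma 1 with $\gamma=1$ to the sets $\{0,1\}^B\times Y^{B+1}$, where $Y\subseteq[d]\times[b]$ and $|Y|\le db/2$. It gives a map $E:\{0,1\}^B\to([d]\times[b])^{B+1}$ such that, for each such $Y$, at most $db+2$ values have all their entries in $Y$. Note that $db+2\le N^2$.

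**Ground set.** A window is a set $T\subseteq[P]$ with $|T|\le\ell^3$. Its region is the union of the images of $\iota_p$ for $p\in T$. Each admissible assignment $f$ on $T$ gives a footprint, consisting of the entries of $\iota_p(E(f(p)))$ for all $p\in T$. The instance of Lemma 2 has size and construction time
$$2^{\alpha\ell^{O(1)}}\le2^{N^{1-\varepsilon/2}}.$$

**YES Case.** An admissible assignment on all of $[P]$ gives a cover of size at most $P(B+1)=|V|/(4\alpha)$.

**NO Case.** Let $|S|\le|V|/4$, and let $\sigma(p)$ be the density of $S$ in $\{p\}\times[b]$. The density of $\iota_p^{-1}(S)$ is the average of $\sigma$ over the neighbours of $p$. For uniform $p$, this average has mean at most $1/4$ and variance at most $\ell^{-4}$. It therefore exceeds $1/2$ for at most a $16\ell^{-4}\le\ell^{-3}$ fraction of the positions. Erase these positions.

Give every other position $p$ the list of values whose encoding lies in $\iota_p^{-1}(S)$. This is an $(N^2,\ell^{-3})$-list system. By Theorem 4, some window has no footprint in $S$, so $S$ is not a cover. Hence $\mathrm{OPT}>|V|/4$.

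**Proof of Theorem 2.** Given $N$, take the least $m$ with $m\ge C\alpha(m)N$. Then $m=O(N^{2/(1+2\varepsilon)})$, so $\alpha(m)\le N^{1-\varepsilon}$ for large $N$. Since $m$ is minimal and $\alpha$ is non-decreasing, $m/\alpha(m)\le CN+1$.

Run the reduction with $\alpha=\alpha(m)$, and add empty sets until there are $m$ sets. An algorithm as in Theorem 2 then decides $\varphi$ in time $2^{c_\varepsilon(CN+1)+o(N)}$. For small $c_\varepsilon$ this contradicts ETH. ∎

### 4.3 Proof of Theorem 4

We first build a proof system of linear length, adapting the approach of Ben-Sasson, Kaplan, Kopparty, Meir and Stichtenoth [4]. We then handle the lists by a method used to decode tensor codes [13, 16]. In this subsection, lines and planes are axis-parallel. We need two known facts.

**Fact 1** (algebraic geometry codes, from [12]). There is a fixed finite field $\mathbb F$ such that for every $\ell$ there are linear codes $\mathcal C\subseteq\mathcal D\subseteq\mathbb F^{\ell'}$, with $\ell'=O(\ell)$, that have the following properties. The code $\mathcal C$ contains the all-ones word and projects onto $\mathbb F^\ell$ in its first $\ell$ coordinates. The coordinatewise product of any four words of $\mathcal C$ lies in $\mathcal D$. The code $\mathcal D$ has relative distance at least $1/2$.

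To obtain these codes, take the one-point codes of degrees $\lfloor\ell'/8\rfloor$ and $4\lfloor\ell'/8\rfloor$ on a curve of the Garcia–Stichtenoth tower with $\ell'$ evaluation points and genus at most $\ell'/16$. Then reorder the coordinates. Exhaustive search finds a suitable pair of codes in time $2^{O(\ell^2)}$.

The tensor code $\mathcal C^{\otimes c}$ consists of the functions on $[\ell']^c$ whose restriction to each line lies in $\mathcal C$. If $\mathcal C$ has relative distance at least $1/2$, the tensor code has relative distance at least $2^{-c}$.

**Fact 2** (Viderman [27], by iterating the hyperplane test). For each $c\ge3$ there is $\lambda_c>0$ such that the following holds for every linear code $\mathcal C$ of relative distance at least $1/2$. If a function has relative distance $\eta$ from $\mathcal C^{\otimes c}$, then its restriction lies outside $\mathcal C^{\otimes2}$ on at least a $\lambda_c\eta$ fraction of the planes.

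**Equations on lines.** Repeat literals if necessary, so that each clause has three. Arrange the $3N$ variable occurrences in $[\ell]^c$ in two ways. In the first, the occurrences of each variable are consecutive along a Hamiltonian path of the grid. In the second, the three occurrences in each clause lie on one line. Some permutation of the grid takes the first arrangement to the second.

Every permutation of the grid is a product of permutations $\pi_1,\dots,\pi_{2c-1}$, each of which changes only one coordinate. This is the standard Beneš routing. König's edge colouring theorem splits the permutation into three, of which the outer two change only the first coordinate and the middle one preserves it. One then recurses on the middle permutation.

Introduce unknown functions $f_1,\dots,f_{2c}:[\ell]^c\to\mathbb F$. Require that $f_1^2=f_1$, that consecutive occurrences of a variable have equal values in $f_1$, that $f_{t+1}(\pi_t(x))=f_t(x)$, and that $f_{2c}$ satisfies each clause. These equations are solvable if and only if $\varphi$ is satisfiable.

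Each equation has degree at most three and involves values on a single line. After adding trivial equations, we may assume that each line has exactly $a\ell$ equations, where $a=2c+2$. Index them by $(h,j)\in[a]\times[\ell]$.

**Legal lines.** A line in direction $i$ is specified by its other coordinates $y$. Fix $i,h,j$. Each coefficient of equation $(h,j)$ on line $y$ is a function of $y\in[\ell]^{c-1}$. Extend each of these functions to a word of $\mathcal C^{\otimes(c-1)}$.

Given functions $\hat f_t:[\ell']^c\to\mathbb F$, let $G_{i,h,j}(y)$ be the value of the extended equation on the first $\ell$ points of line $y$, for $y\in[\ell']^{c-1}$. If all $\hat f_t$ lie in $\mathcal C^{\otimes c}$, then $G_{i,h,j}\in\mathcal D^{\otimes(c-1)}$ by Fact 1.

A *table* $F$ consists of functions $\hat f_t$ and $g_{i,h,i'}$ on $[\ell']^c$, where $t\in[2c]$, $h\in[a]$, and $i\ne i'$ are directions. Its restriction to the line $y$ in direction $i$ is *legal* if

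1. each $\hat f_t$ restricts to a word of $\mathcal C$, and each $g$-function to a word of $\mathcal D$;
2. each $g$-function with last index $i$ vanishes on the first $\ell$ points; and
3. for all $h$ and $j$, the value $G_{i,h,j}(y)$ equals $\sum_{i'\ne i}g_{i,h,i'}$ at the $j$-th point.

**Lemma 6.** *If $\varphi$ is satisfiable, some table is legal on all lines. Otherwise every table is illegal on an $\Omega(1/\ell)$ fraction of the lines.*

*Proof.* Given a solution of the equations, extend each $f_t$ to $\hat f_t\in\mathcal C^{\otimes c}$. Each $G_{i,h,j}$ then vanishes on $[\ell]^{c-1}$.

Write $\mathcal D=\mathcal D_0\oplus\mathcal D_1$, where $\mathcal D_0$ consists of the words vanishing on $[\ell]$. Restriction to $[\ell]^{c-1}$ is injective on $\mathcal D_1^{\otimes(c-1)}$, so $G_{i,h,j}$ has no component in that summand. It is therefore a sum, over $i'\ne i$, of words of $\mathcal D^{\otimes(c-1)}$ that vanish whenever $y_{i'}\le\ell$.

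Use these words as the slices $x_i=j$ of $g_{i,h,i'}$, for $j\in[\ell]$. Extend along direction $i$ by a fixed systematic linear encoder into $\mathcal C$. All lines are now legal.

Conversely, suppose that a table $F$ is illegal on at most an $\eta/\ell$ fraction of the lines. Only an $O(\eta)$ fraction of the planes contain an illegal line. By Fact 2, $F$ is $O(\eta)$-close to a table $F^*$ that satisfies condition 1 on all lines.

If $F$ is legal on a line and differs from $F^*$ on it, the two differ on at least half of its points. Hence $F^*$ is illegal on only an $O(\eta)$ fraction of the lines.

For $F^*$, each requirement in conditions 2 and 3 says that a certain word of $\mathcal D^{\otimes(c-1)}$ vanishes at $y$. That code has relative distance at least $2^{-(c-1)}$. So if $\eta$ is a small enough constant, all these words are zero. Conditions 2 and 3 then show that every $G_{i,h,j}$ vanishes on $[\ell]^{c-1}$. Thus $\varphi$ is satisfiable. ∎

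**Admissibility.** The positions are the $P=c(\ell')^{c-1}$ lines. A value at a position specifies a table on that line, which takes $B=O(\ell)$ bits. A partial assignment is admissible if its values are legal and agree wherever two of its lines meet. The YES case follows from Lemma 6.

**The NO case.** Fix a list system. For the analysis, delete illegal values from the lists, and give erased lines empty lists. We will find a set $T$ containing no erased line, so this changes nothing on $T$.

For each direction $i$, choose a sequence $Q_i$ of $s=\lceil6\log N\rceil$ independent uniform members of $[\ell']$. Two distinct legal values on a line differ on at least half of its points. So with probability at least $1-PN^42^{-s}=1-o(1)$, the following holds for every $i$: on every line in direction $i$, distinct values in the list differ on $Q_i$.

Suppose this holds. Let $z$ be a table on the subgrid $Q_1\times\dots\times Q_c$. There are $2^{O(s^c)}$ choices of $z$. Extend $z$ to a full table $F_z$ in $c$ stages. Stage $i$ defines a table on $[\ell']^i\times Q_{i+1}\times\dots\times Q_c$. On each line in direction $i$, it uses the unique list value that agrees with the previous stage on $Q_i$. If there is no such value, it uses zero.

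For a point $x$, let $T_x$ be the set of lines
$$(x_1,\dots,x_{i-1},\ast,q_{i+1},\dots,q_c),\qquad i\in[c],\quad q_j\in Q_j.$$
Then $|T_x|\le cs^{c-1}$. Consider a fitting admissible assignment on $T_x$. Its lines in direction 1, which do not depend on $x$, determine a table $z$ on the subgrid. By induction on $i$, its lines in direction $i$ carry the values chosen at stage $i$ for this $z$. In particular, it gives $x$ the value $F_z(x)$.

Now choose $O(\ell s^c)$ independent uniform *test lines*. By Lemma 6 and a union bound over $z$, with probability at least $9/10$ every $F_z$ is illegal on some test line. Let $T$ consist of the test lines and the sets $T_x$ for all points $x$ on them. Even counted with multiplicity, $T$ has $O(\ell^2s^{2c})\le\ell^3$ lines.

A uniform point on a test line is uniform in the grid. For such a point, and random sequences $Q_j$, each line listed in $T_x$ is uniform among the lines of its direction. The expected number of erased lines in $T$ is therefore $O(\ell^2s^{2c}\cdot\ell^{-3})=o(1)$. So we can fix the random choices such that both events above hold and $T$ contains no erased line.

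A fitting admissible assignment on $T$ would determine one table $z$ and agree with $F_z$ on all test lines. Then $F_z$ would be legal on all test lines, a contradiction. ∎

## 5 Limitations of the Lower Bounds

Our instances are small enough for a factor $\mathrm{poly}(n)$ to be negligible, but their size is not polynomial in $m$. For $\alpha=1$, the lower bound of [8] approaches base 2 already for large constant frequency. We do not prove the analogous statement for $\alpha>1$. With bounded frequency, even a lower bound of $2^{\Omega(m)}$ for a constant gap would be a form of Gap-ETH.

Theorem 1 gives the exponent $\ln\beta(\alpha)\cdot m$ for each constant $\alpha$, and $\ln\beta(\alpha)$ is asymptotic to $1/(e\alpha)$. When $\alpha$ is a power of $m$, Theorem 2 does not determine the leading constant, because routing and multiplication codes each lose a constant factor in rate. It remains open whether SETH forces time $\exp((1-o(1))m/(e\alpha))$ for all growing $\alpha\le m^{1/2-\varepsilon}$.
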